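# Certifying the Cheapest Accurate Majority Takes Θ(n/ln³ n) Exploration Rounds at a Small Fixed Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how long a requester must explore $n$ independent workers, none worse than a coin toss, before committing to the cheapest set whose majority vote meets an accuracy target. For a fixed target and confidence, large $n$, and a small unknown gap $\Delta\ge n^{-1/5}$, the worst-case number of rounds is
$$\Theta\!\left(\frac{n}{\Delta^2\ln n+\Delta^4\ln^3 n}\right).$$
The lower bound ignores incentives, and an ex-post monotone algorithm attains it. If no coalition of rejected workers may prolong exploration by raising its bids, the answer becomes $\Theta(n/\Delta^2)$.

**Keywords:** Assured Accuracy Bandit, Mechanism Design, Moment Matching

## 1. INTRODUCTION

Consider a lender that sends each loan application to a large panel of assessors and follows their majority. It soon notices that one senior assessor is accurate enough alone. Before dismissing the others, it wants to be sure that no cheaper committee of juniors would also do. Each junior is barely better than a coin, and there are exponentially many committees. How many applications does it take to rule them all out?

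This is the Assured Accuracy Bandit (AAB) problem of Jain, Gujar, Zoeter and Narahari [1]. Their Constrained Confidence Bound (CCB) algorithm is ex-post monotone, and they bound its exploration by $O(n^2\ln n/\Delta^2)$ rounds for a surrogate of the error probability. The extended version [2] covers smooth error functions in general. For the true majority error, whose Lipschitz constant is $\Omega(\sqrt n)$, its bound is at best of order $n\ln n/\Delta^2$. Its lower bound uses two workers, so it leaves open the question of scalability raised in [1].

We settle the dependence on $n$ and $\Delta$ for the true majority error, in the regime stated in the abstract. Write
$$\Gamma(\Delta)=\frac{n}{\Delta^2\ln n+\Delta^4\ln^3 n}.$$
Our *Pooled Confidence Bound* (PCB) algorithm is ex-post monotone and explores for $O(\Gamma(\Delta))$ rounds without knowing $\Delta$. At a fixed gap it therefore uses fewer tasks than there are workers. We prove that every algorithm needs $\Omega(\Gamma(\Delta))$ rounds. We also identify an incentive property of CCB that by itself forces $\Omega(n/\Delta^2)$ rounds, so sharper confidence intervals cannot make CCB optimal.

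We use polynomial approximation and moment matching, which come from the estimation of nonsmooth functionals [3, 4] and from tolerant testing [5]. The closest statistical result is that of Vinayak et al. [6], who learn a population of $n$ coins from $t$ tosses each to accuracy $1/\sqrt{t\ln n}$, for a range of $t$. That rate corresponds to the term $\Delta^2\ln n$. The term $\Delta^4\ln^3n$ arises because qualities cannot fall below $1/2$ and polynomials approximate better near an endpoint, a fact also used in entropy estimation [7]. Chen et al. [8] first find and then verify a candidate in pure exploration, as we do, and prove lower bounds that grow with the dimension.

## 2. THE MODEL

There are $T$ binary tasks and a set $\mathcal N$ of $n$ workers. Worker $i$ bids a cost $c_i>0$ and has an unknown quality $q_i\in[1/2,1]$. We call $\theta_i=2q_i-1$ the worker's *edge*. The true label is revealed after each task, so an answer can be recorded as $+1$ (correct) or $-1$. All answers are independent, and those of worker $i$ have mean $\theta_i$. We write $c(S)$ and $\theta(S)$ for sums over $S$.

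### 2.1 The AAB Framework with Majority Error

Let $f_S$ be the probability that the majority of $S$ errs, with ties broken by a fair coin. Given a threshold $e$, the set $S$ is *safe* if $f_S<e$, and *optimal* if it is a cheapest safe set. As in [1], $\mathcal N$ is assumed safe. An instance has *gap* $\Delta$ if some optimal set has error at most $e-\Delta$ and every strictly cheaper set has error at least $e+\Delta$.

An algorithm hires everyone until a stopping time $t^*$, possibly infinite, and then commits to a set $\hat S$. It is:

- **$\mu$-correct** if, on every instance, it commits to a non-optimal set with probability at most $\mu$;
- **ex-post monotone** if, for every table of answers and every random seed, the number of tasks given to a worker is non-increasing in that worker's bid;
- **stall-proof** if, for every table and seed, raising any of the bids outside $\hat S$ simultaneously cannot increase $t^*$.

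CCB with fixed tie-breaking is stall-proof for any confidence bounds that do not depend on the bids. Indeed, the set it accepts at time $t^*$ remains its first choice at that time when outsiders raise their bids.

Throughout, $e\in(0,1/2)$ and $\mu\in(0,1/10]$ are fixed, $n$ is sufficiently large, and
$$n^{-1/5}\le\Delta\le\Delta_0 \tag{1}$$
for a sufficiently small constant $\Delta_0=\Delta_0(e)>0$. Implicit constants depend only on $e$ and $\mu$. With $\Phi$ the standard normal distribution function, put
$$z=\Phi^{-1}(1-e),\qquad g=\Delta/\Phi'(z),\qquad u(S)=\theta(S)/\sqrt{|S|}.$$
A nonempty set is *small* if it has at most $\sqrt n$ members, and *large* otherwise.

**Lemma 2.1** *There is an absolute constant $A$ such that for every nonempty $S$:*

*(a) $|f_S-\Phi(-u(S))|\le A/\sqrt{|S|}$ and $f_S\le\exp(-u(S)^2/2)$.*

*(b) If $S$ is large and $u(S)\ge z+g$, then $S$ is safe.*

*(c) If all edges in $S$ are at most $n^{-1/3}$ and $u(S)\le z-2g$, then $f_S\ge e+\Delta$.*

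*Proof.* Let $s=|S|$ and $u=u(S)$. The second bound in (a) is Hoeffding's inequality. If $\theta(S)>s/2$, both $f_S$ and $\Phi(-u)$ are at most $\exp(-s/8)$. Otherwise the sum of the answers has variance $v\in[s-\theta(S),s]$, so $v\ge s/2$. The Berry–Esseen theorem gives $f_S=\Phi(-u\sqrt{s/v})+O(s^{-1/2})$. Since $0\le\sqrt{s/v}-1\le u/\sqrt s$, dropping the factor $\sqrt{s/v}$ costs at most $u^2\Phi'(u)/\sqrt s=O(s^{-1/2})$.

For large sets, (b) and (c) follow from (a), because $n^{-1/4}=o(\Delta)$ and $\Phi(-z+2g)\ge e+2\Delta$. For a small set in (c), the KL divergence of its answers from fair coins is at most $\sum_{i\in S}\theta_i^2=o(1)$. Pinsker's inequality gives $f_S\ge1/2-o(1)$. ∎

## 3. THE PCB ALGORITHM

**ALGORITHM 1: PCB Algorithm**

1. Hire everyone for $t_0=\lceil9n^{9/10}\ln n\rceil$ tasks. Compute the empirical error $\hat f_S$ of each small set, counting a tie as $1/2$. Put $\varepsilon=n^{-1/5}/3$.
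2. Let $C$ be the cheapest small set with $\hat f_C\le e+\varepsilon$. Break ties by smaller $\hat f$, then by a fixed order. If $C$ does not exist or $\hat f_C\ge e-\varepsilon$, never commit. Otherwise put $B=c(C)$.
3. Draw $U$ uniformly from $[0,1]$.
4. For each *level* $\eta=\frac12,\frac14,\dots$ with $\eta\ge n^{-1/5}/(4z+22)$:
   - Hire everyone until $\lceil K\Gamma(\eta)\rceil$ tasks have followed Step 1.
   - Compute $Z_\eta$ from these tasks by (2).
   - If $Z_\eta<z-(z+3+U)\eta$, commit to $C$ together with all pivotal workers.
5. If no level succeeds, never commit.

A worker $i\notin C$ is *pivotal* if some higher bid by $i$ alone would have changed the outcome of a comparison made so far in Step 4. This can be decided from the observed answers.

Steps 1 and 2 find a candidate. Step 4 rules out all cheaper large sets at once, by estimating the dual of a knapsack relaxation. Let $G_\eta$ be the set of multiples of $\eta$ in $[0,2z+2]$. The statistic is
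$$Z_\eta=\max_{\sqrt n<s\le n}\ \min_{\alpha,\beta\in G_\eta}\Big\{\alpha+\beta+\frac1{\sqrt s}\sum_{i\in\mathcal N}H_i(\tau_i)\Big\},\qquad \tau_i=\frac{\alpha}{\sqrt s}+\frac{\beta\sqrt s\,c_i}{B}, \tag{2}$$
where $s$ is an integer. The term $H_i(\tau)$ stands in for $(\theta_i-\tau)_+$. It is the estimator $\hat P_\tau$ of the next lemma, applied to the answers of worker $i$ and clipped to $[-1,2]$.

**Lemma 3.1** *There is an absolute constant $K\ge1$ with the following property. Let $n^{-1/4}\le\eta\le1$, $t=\lceil K\Gamma(\eta)\rceil$ and $\tau\ge0$. There is a polynomial $P_\tau:[0,1]\to[0,1]$ such that, for all $\theta\in[0,1]$ and $1\le s\le n$,*
$$(1-\eta)\theta-\tau-\frac\eta{\sqrt s}\ \le\ P_\tau(\theta)\ \le\ \Big((1+\eta)\theta+\frac\eta{\sqrt s}-\tau\Big)_++\frac{\eta\sqrt s}{4n}. \tag{3}$$
*Moreover, $t$ answers of a worker with edge $\theta$ give an unbiased estimator $\hat P_\tau$ of $P_\tau(\theta)$ with variance at most $n^{-29/30}$.*

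*Proof. Construction.* For every $d\ge1$ there is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $d$ and has fourth moment $O(d^{-4})$. This is the generalized Jackson kernel [9, Ch. 7]. Let $\zeta$ have this density. We perturb a point $x$ to a random point $\tilde x$ in one of two ways.

- **Case I: $\eta\ln n\ge1$.** Write $x=\sin^2(\omega/2)$ and put $\tilde x=\sin^2((\omega+\zeta)/2)$. Then $|\tilde x-x|\le\sqrt x|\zeta|+\zeta^2/4\le\eta x+R$, where $R=\zeta^2/\eta$. Choose $d=O(n^{1/4}/\eta)$ so that $\mathbb ER^2\le\eta^2/n$.
- **Case II: $\eta\ln n<1$.** Write $x=2\cos\omega$ and put $\tilde x=2\cos(\omega+\zeta)$. Then $|\tilde x-x|\le R$, where $R=2|\zeta|$. Choose $d=O(\sqrt n/\eta)$ so that $\mathbb ER^2\le\eta^2/n$.

The function $Q(x)=\Pr(\tilde x>\tau)$ is an even trigonometric polynomial in $\omega$, hence a polynomial in $x$, of degree at most $d$. It lies between 0 and 1 on $[0,1]$ in Case I, and on $[-2,2]$ in Case II. Put $P_\tau(\theta)=\int_0^\theta Q(x)\,dx$.

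In both cases $|\tilde x-x|\le\eta\theta+R$ for $x\in[0,\theta]$. Therefore
$$\mathbb E\big((1-\eta)\theta-R-\tau\big)_+\le P_\tau(\theta)\le\mathbb E\big((1+\eta)\theta+R-\tau\big)_+.$$
The left side of (3) follows from $\mathbb ER\le\eta/\sqrt n$. The right side follows from $(R-y)_+\le R^2/(4y)$ with $y=\eta/\sqrt s$.

*Variance.* Since $t\ge n/(2\ln^3n)$, we have $d+1\le t/2$. Obtain $\hat P_\tau$ by replacing each power $\theta^j$ in $P_\tau$ with the average product of $j$ distinct answers among $\xi_1,\dots,\xi_t$. This estimator is unbiased, and
$$\hat P_\tau=\sum_j\frac{P_\tau^{(j)}(\theta)}{j!\binom tj}\sum_{|J|=j}\ \prod_{l\in J}(\xi_l-\theta),$$
because both sides are symmetric multi-affine polynomials that agree on the diagonal. The products are orthogonal, and $\binom tj\ge(t/2)^j/j!$ for $j\le t/2$. Hence
$$\operatorname{Var}\hat P_\tau\le\frac2t\,M,\qquad M=\sum_{j=0}^d\frac{Q^{(j)}(\theta)^2}{j!}\Big(\frac2t\Big)^j.$$

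In Case I we use V. Markov's inequality [10]. For a polynomial of degree at most $d$ bounded by 1 on $[0,1]$, it gives $|Q^{(j)}|\le(2d^2)^j/(2j-1)!!\le(2d^2)^j/j!$ on that interval. Here $d^4/t=O(\ln^3n/K)$, so
$$M\le\sum_j\frac{(8d^4/t)^j}{j!^3}\le\exp\big(6(d^4/t)^{1/3}\big)=n^{O(K^{-1/3})}.$$

In Case II, a complex $y$ within distance $\rho\le1/2$ of $\theta$ satisfies $|4-y^2|\ge1$. Thus $y=2\cos\omega$ for some $\omega$ with $|\operatorname{Im}\omega|\le\rho$. A trigonometric polynomial of degree $d$ bounded by 1 on the real line has modulus at most $\exp(d|\operatorname{Im}\omega|)$, so $|Q(y)|\le\exp(d\rho)$. Cauchy's estimate with $\rho=j/(2d)$ gives $|Q^{(j)}(\theta)|\le(4d)^j$. Here $d^2/t=O(\ln n/K)$, so
$$M\le\exp(32d^2/t)=n^{O(1/K)}.$$

For large $K$ we get $M\le n^{1/40}$ in both cases, which proves the variance bound. ∎

**Lemma 3.2** *PCB is $\mu$-correct.*

*Proof.* Call a run *good* if (E1) holds and, when Step 2 accepts a candidate, (E2) and (E3) hold too. The statistics are defined from the full table of answers, even at levels that are not reached.

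- (E1) $|\hat f_S-f_S|\le\varepsilon$ for every small $S$.
- (E2) $\big|\sum_iH_i(\tau_i)-\sum_iP_{\tau_i}(\theta_i)\big|\le\eta\sqrt s$ for all $\eta,s,\alpha,\beta$.
- (E3) Every $Z_\eta$ is more than $3n^{-1/4}$ away from its threshold.

By Hoeffding's inequality, (E1) fails with probability at most $2n^{\sqrt n}\exp(-2t_0\varepsilon^2)=o(1)$.

For (E2), condition on Step 1, which fixes $B$. Clipping moves $\hat P_\tau$ by at most $(\hat P_\tau-P_\tau)^2$ and does not increase its variance. Each sum therefore has independent bounded terms, with total bias and total variance at most $n^{1/30}$. Since $\eta\sqrt s=\Omega(n^{1/20})$, Bernstein's inequality bounds its failure probability by $\exp(-\Omega(n^{1/20}))$. There are polynomially many sums.

Since $U$ is independent of the statistics, (E3) fails with probability at most $\sum_\eta6n^{-1/4}/\eta=o(1)$. Thus a run is good with probability $1-o(1)$, uniformly over instances.

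Consider a good run that commits. A higher bid by $i\notin C$ leaves $C$ and $B$ unchanged. It affects only one summand in (2), so it moves $Z_\eta$ by at most $3n^{-1/4}$. By (E3), nobody is pivotal and $\hat S=C$. By (E1), $C$ is safe and no small safe set is cheaper.

Suppose a large safe set $S$ has $c(S)\le B$, and take $s=|S|$. Lemma 2.1(a) gives $u(S)\ge z-O(n^{-1/4})\ge z-\eta$ at every level. For any $\alpha,\beta$ we have $\sum_{i\in S}\tau_i\le(\alpha+\beta)\sqrt s$. Apply (E2), the left side of (3) on $S$, and $P_\tau\ge0$ outside $S$:
$$Z_\eta\ge(1-\eta)u(S)-2\eta\ge z-(z+3)\eta.$$
Then no level succeeds, a contradiction. Hence $C$ is optimal. ∎

## 4. KEY RESULTS

### 4.1 Guarantees for PCB

**Theorem 1** *On every instance with a gap $\Delta$ satisfying (1), PCB commits within $O(\Gamma(\Delta))$ rounds with probability at least $1-\mu$.*

*Proof.* Consider a good run, and let $S^*$ be an optimal set with error at most $e-\Delta$. Deleting a member makes it cheaper, and so raises its error by at least $2\Delta$. If $|S^*|\ge2$, the deletion lowers $u$ by at most $|S^*|^{-1/2}$. Lemma 2.1(a) then gives $|S^*|=O(\Delta^{-2})$, so $S^*$ is small. Since $\varepsilon\le\Delta/3$, Step 2 accepts a candidate with $B=c(S^*)$.

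Fix $s>\sqrt n$. We claim that
$$\theta(S)\le(z-\Delta)\sqrt s\qquad\text{whenever }|S|\le s\text{ and }c(S)<B. \tag{4}$$
If $|S|\ge4A^2/\Delta^2$, Lemma 2.1(a) gives $\Phi(-u(S))\ge e+\Delta/2$, whence $u(S)\le z-\Delta$. For any other nonempty $S$, the bound $f_S\ge e$ gives $u(S)=O(1)$, whence $\theta(S)=O(1/\Delta)=o(\sqrt s)$.

Now maximize $\sum_i\theta_ix_i$ over $x\in[0,1]^n$, subject to $\sum_ix_i\le s$ and $\sum_ic_ix_i\le B$. An optimal vertex has at most two fractional coordinates. Deleting these, and one further worker if any remains, leaves a set covered by (4). The optimum is therefore at most $(z-\Delta)\sqrt s+3$.

Take the level with $\Delta/(4z+22)<\eta\le\Delta/(2z+11)$. By linear programming duality there are $\alpha^*,\beta^*\ge0$, with thresholds $\tau_i^*$ as in (2), such that
$$\alpha^*+\beta^*+\frac1{\sqrt s}\sum_i(\theta_i-\tau_i^*)_+\le z-\Delta+\frac3{\sqrt s}\le z-\Delta+\eta.$$
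Round $(1+\eta)\alpha^*+\eta$ and $(1+\eta)\beta^*$ up to $\alpha,\beta\in G_\eta$. Then $\tau_i\ge(1+\eta)\tau_i^*+\eta/\sqrt s$. This works for every $s$, so (E2) and the right side of (3) give
$$Z_\eta\le(1+\eta)(z-\Delta+\eta)+5\eta\le z-\Delta+(z+6)\eta\le z-(z+5)\eta.$$
PCB thus commits at this level or earlier, within $t_0+\lceil K\Gamma(\eta)\rceil=O(\Gamma(\Delta))$ rounds. ∎

A requester who is promised the gap can skip certification. Estimating the errors of all sets of size $O(\Delta^{-2})$ within $\Delta/3$ finds an optimal set in $O(\Delta^{-4}\ln n)$ rounds. At a fixed gap, almost all of PCB's exploration therefore goes into certifying an answer it has already found.

**Theorem 2** *PCB is ex-post monotone.*

*Proof.* Fix the answers, $U$ and the other bids. There is nothing to prove if worker $i$ receives all $T$ tasks. Otherwise PCB commits, $i\notin C$, and $i$ is not pivotal. Every higher bid then gives the same $C$, the same comparison outcomes and the same $t^*$. In particular, $i$ is not pivotal at the higher bid either, and receives the same number of tasks. ∎

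When costs lie in a known bounded interval, the transformation of Babaioff, Kleinberg and Slivkins [11] applies as in [1]. It yields a mechanism that is ex-post truthful in expectation over its own coins and universally ex-post individually rational. Its allocation agrees with PCB's with probability arbitrarily close to 1.

### 4.2 A Matching Lower Bound

Both lower bounds use the following crowd. Let $k=\lfloor n/13\rfloor$. There are $6k$ *novices*, with edges at most $n^{-1/3}$. Each novice is *cheap* (cost 1) or *dear* (cost $k+1$). The remaining workers are *experts*, with edge 1 and cost $k+1/2$. Experts form a majority, so $\mathcal N$ is safe.

The sets cheaper than an expert are those consisting of at most $k$ cheap novices. If none of them is safe, the optimal sets are exactly the single experts. If one is safe, no single expert is optimal. If all the nonempty ones have $u(S)\le z-2g$, the instance has gap $\Delta$ by Lemma 2.1(c).

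**Theorem 3** *Under (1), every $\mu$-correct algorithm has an instance of gap $\Delta$ on which it explores for $\Omega(\Gamma(\Delta))$ rounds with probability at least $1/2$.*

*Proof.* All novices are cheap. We construct two priors on their edges.

*Two auxiliary distributions.* We use the classical fact that distinct characteristic functions can agree on an interval. Fix a nonzero smooth $\psi\ge0$ supported in $(1,2)$, and let
$$w(y)=-\int_0^\infty\psi(\omega)\cos(\omega y)\,d\omega.$$
This is an even Schwartz function with Fourier transform $-\pi\psi(|\omega|)$, so $\int w=0$. Let $Y_1$ and $Y_0$ have densities proportional to its positive and negative parts. All their moments are finite, and their characteristic functions agree on $[-1,1]$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$ gives
$$\int|y|\,w(y)\,dy=2\int\psi(\omega)\,\omega^{-2}d\omega>0.$$
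Hence $a=\frac14\big(\mathbb E(Y_1)_+-\mathbb E(Y_0)_+\big)$ is a positive absolute constant.

*The priors.* Put $L=\lceil2\log_2n\rceil$, $r=16g/(za)$ and
$$V(y)=\Big(1+rL\sin\frac y{2L}\Big)^2.$$
The square will keep all qualities at least $1/2$. The powers $V,\dots,V^L$ contain only frequencies in $[-1,1]$, so $V(Y_0)$ and $V(Y_1)$ share their first $L$ moments. Also,
$$|V(y)-1-ry|\le r|y|^3/L^2+r^2y^2. \tag{5}$$

Under prior $j\in\{0,1\}$, each novice independently draws $X_i$. It equals 1 with probability $11/12$ and is otherwise distributed as $V(Y_j)$. Let $b=\frac1k\sum_i(X_i-1)_+$, and let $b_j$ be its mean under prior $j$. By (5),
$$b_j=\tfrac r2\big(\mathbb E(Y_j)_++O(r+L^{-2})\big).$$
Thus $b_1-b_0\ge ar$, and $\bar b=(b_0+b_1)/2\le1/4$. Set $\kappa=z/(1+\bar b)\ge z/2$, and give novice $i$ the edge $\theta_i=\kappa X_i/\sqrt k=O(\ln^2n/\sqrt n)$.

*The priors have different answers.* By (5) and Chebyshev's inequality, the following hold with probability $1-o(1)$ under prior $j$:

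- $|b-b_j|\le ar/4$;
- $\sum_i(X_i-1)^2\le k/4$;
- at most $k$ novices have $X_i\ne1$.

Under prior 1, take the novices with $X_i>1$ and pad the set to size $k$ with novices having $X_i=1$. It has $u=\kappa(1+b)\ge z+\kappa ar/4\ge z+2g$, so it is safe.

Under prior 0, let $S$ consist of $s\le k$ novices. If $s\le k/4$, Cauchy–Schwarz gives $u(S)\le\kappa(\sqrt{s/k}+1/2)\le\kappa$. Otherwise $u(S)\le\kappa(s+kb)/\sqrt{ks}$, and this bound increases in $s$ because $s\ge kb$. In both cases $u(S)\le\kappa(1+b)\le z-2g$, so the instance has gap $\Delta$.

*The priors are indistinguishable.* Let $\theta^\circ=\kappa/\sqrt k$. Every novice's edge is within $D=z(2rL+r^2L^2)/\sqrt k$ of $\theta^\circ$. Take
$$t=\Big\lfloor\frac L{24D^2}\Big\rfloor=\Omega\Big(\frac{k}{r^2L+r^4L^3}\Big)=\Omega(\Gamma(\Delta)).$$
The likelihood ratio of $t$ answers under edge $\theta$, relative to edge $\theta^\circ$, is
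$$\sum_{J\subseteq[t]}(\theta-\theta^\circ)^{|J|}\prod_{l\in J}\frac{\xi_l-\theta^\circ}{1-(\theta^\circ)^2}.$$
Under $\theta^\circ$ the products are orthogonal, with squared norms at most $2^{|J|}$. Average over each prior and subtract. The terms with $|J|\le L$ cancel, and the squared norm of the rest is at most
$$4\sum_{j>L}\binom tj(2D^2)^j\le4\sum_{j>L}\Big(\frac{6tD^2}j\Big)^j\le\frac43\,4^{-L}.$$
The two laws of one novice's answers are therefore within total variation distance $2^{-L}$. The two laws of the whole table for $t$ tasks are within $6k\,2^{-L}\le1/n$.

Under prior 1, the algorithm commits to a single expert by time $t$ with probability at most $\mu+o(1)$. The same bound then holds under prior 0. Under prior 0, it commits to any other set with probability at most $\mu+o(1)$. Hence $\Pr(t^*\le t)\le2\mu+o(1)$ under prior 0, and some instance of gap $\Delta$ has $\Pr(t^*\le t)<1/2$. ∎

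The proof gives the algorithm every worker's answer on every task. It therefore bounds the number of tasks before commitment under any hiring policy.

### 4.3 The Price of Stall-Proofness

PCB stops a single worker from gaining tasks by overbidding, but it offers no such guarantee against a coalition. The next theorem shows that this is unavoidable at the optimal rate.

**Theorem 4** *Under (1), every $\mu$-correct stall-proof algorithm has an instance of gap $\Delta$ on which it explores for $\Omega(n/\Delta^2)$ rounds with probability at least $1/2$. Conversely, there is a $\mu$-correct, stall-proof and ex-post monotone algorithm that commits within $O(n/\Delta^2)$ rounds, with probability at least $1-\mu$, on every instance of gap $\Delta$.*

*Proof. Lower bound.* Choose $h$ so that $k$ workers of edge $\tanh h$ have error exactly $e$, and put $\delta=9g/\sqrt k$. Each novice independently has type 0, 1 or 2, with probabilities $16/21$, $4/21$ and $1/21$. Type $j$ has edge $\tanh(h+(j-1)\delta)$. By Lemma 2.1(a), this edge equals $a_j/\sqrt k$, where
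$$a_j=z+9(j-1)g+O(n^{-1/2}).$$
With probability $1-o(1)$, at least $k$ novices have type 1 and at most $k/3$ have type 2. We analyse two cost assignments on this event.

In *world 0*, types 0 and 2 are cheap and type 1 is dear. A set of $s\le k$ cheap novices has
$$u(S)\le\frac{sa_0+\min(s,k/3)(a_2-a_0)}{\sqrt{ks}}\le a_0+\frac{a_2-a_0}3\le z-2g.$$
The middle inequality holds because the fraction increases in $s$ when $a_2\le2a_0$. So the instance has gap $\Delta$.

In *world 1*, only type 1 is cheap. By Condorcet's jury theorem, the error of identical workers is non-increasing in their number, so single experts are optimal. They cease to be optimal if the edge of type 1 increases by any positive amount. For finite $t$, the probability of committing to a single expert by time $t$ is continuous in the edges, so it is at most $\mu$. The probability of any other commitment is also at most $\mu$. Thus $\Pr(t^*\le t)\le2\mu+o(1)$ in world 1.

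Take $t=\lfloor\delta^{-2}\rfloor=\Omega(n/\Delta^2)$, and let $p_j$ be the likelihood of a given sequence of $t$ answers under type $j$. Since $(\ln\cosh)''\le1$,
$$\frac{p_1^2}{p_0p_2}=\Big(\frac{\cosh(h-\delta)\cosh(h+\delta)}{\cosh^2h}\Big)^t\le\exp(t\delta^2)\le4.$$
Hence $4p_1\le8\sqrt{p_0p_2}\le16p_0+p_2$. So, whatever novice $i$ answers, the posterior probability $\pi_i$ of type 1 is at most $1/2$.

Now couple the worlds. Draw one table of answers to $t$ tasks from their common mixture law, one seed, and independent uniform variables $U_i\in[0,1]$. Make novice $i$ cheap in world 1 if $U_i<\pi_i$, and cheap in world 0 if $U_i<1-\pi_i$. Each world has the correct joint law of answers and bids. Moreover, world 1 is obtained from world 0 by raising the bids of some novices.

If the algorithm commits to a single expert by time $t$ in world 0, stall-proofness forces it to commit by time $t$ in world 1. This has probability at most $2\mu+o(1)$. Other commitments in world 0 have probability at most $\mu+o(1)$. Since $3\mu+o(1)<1/2$, the lower bound follows.

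*Upper bound.* Run CCB with a confidence interval for each nonempty set. After $t$ tasks put
$$\varepsilon_t=\sqrt{\frac{n\ln2+\ln(4t^2/\mu)}{2t}}.$$
Select the cheapest set with $\hat f_S\le e+\varepsilon_t$, if there is one, breaking ties as in Step 2. Commit to it if $\hat f_S<e-\varepsilon_t$.

By Hoeffding's inequality, all intervals hold at all times with probability at least $1-\mu$. In that case any commitment is optimal, and one occurs by the time $\varepsilon_t\le\Delta/3$, which is $O(n/\Delta^2)$. The rule is stall-proof for the reason given in Section 2.1.

For monotonicity, let $i\notin\hat S$ raise its bid. The new run commits no later. If it committed to a set containing $i$, that set would also have been the first choice at that time under the old bids. The old run would then have committed to it, a contradiction. So $i$ gains no tasks. ∎

## 5. SUMMARY AND FUTURE WORK

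At a small fixed gap, certifying the cheapest accurate majority takes $\Theta(n/\ln^3n)$ rounds in the worst case. Ex-post monotonicity costs at most a constant factor, while stall-proofness costs a factor $\Theta(\ln^3n)$.

These results are asymptotic, and the constants in PCB are large. Its second step is an exhaustive search, and it may never commit when the gap is below $n^{-1/5}$. We have not determined the dependence on $e$ and $\mu$.

Our gap concerns only an optimal set and the sets cheaper than it. Under the stronger assumption of [2], that every set is separated from the threshold, our upper bounds still apply but our lower bounds do not. The optimal rate under that assumption remains open, as does the rate for weighted majority voting.
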